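\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{Multivariate sticky CIR process with convex potential:\\ dimension-free reduction to model space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$ interacting sticky Cox--Ingersoll--Ross (CIR) processes, whose joint invariant measure is a spike-and-slab posterior. Suppose that the potential, including the Gaussian part of the slab, has Hessian between $m>0$ and $L$, and put $\kappa=L/m$. For the product prior, we prove that the relaxation time $T$ satisfies $C^{-1}\tau\le 1+LT\le C\kappa^2\tau$. Here $\tau$ is the relaxation time of an explicit add--delete chain on the $2^d$ models, in which all coefficients have been integrated out. The constant $C$ depends only on the CIR parameter, and not on the dimension, the data or the stickiness. The upper bound also allows a constraint on the model size, and then needs curvature bounds only on admissible models. When the rescaled stickiness parameter is at most one, we obtain similar upper bounds, with $\kappa^3$, for two further dynamics. The first is an exact reversible jump sampler that evaluates no marginal likelihood. The second is the sticky Hadamard--Langevin dynamics, provided the negative log-likelihood is itself strongly convex on admissible models, with curvature large compared with the prior scale and $\kappa$. The main tool is a dimension-free trace inequality that treats all coordinate faces at once.
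\end{abstract}

\section{Introduction}

We estimate the relaxation time of $d$ interacting sticky CIR processes, with constants that do not depend on $d$. Given a potential $G\colon[0,\infty)^d\to\R$, parameters $\mu,\lambda>0$ and $\delta\in(1,2)$, and independent Brownian motions $W^i$, the system is
\begin{equation}\label{eq:sde}
\begin{aligned}
du^i_t&=\one_{\{u^i_t>0\}}\Bigl(\Bigl[\frac{\delta-1}{u^i_t}-\lambda u^i_t-\partial_iG(u_t)\Bigr]dt+\sqrt2\,dW^i_t\Bigr),\\
\one_{\{u^i_t=0\}}\,dt&=\mu^{-1}\,d\ell^0_t(u^i),\qquad i=1,\dots,d.
\end{aligned}
\end{equation}
The diffusion local time $\ell^0$ is normalised by the weight $x^{\delta-1}dx$, and the inverse temperature is one. The case $d=1$ is the process of \citet{Sha}. We work with the reversible diffusion defined by the Dirichlet form of \eqref{eq:sde}. Its invariant measure is the spike-and-slab posterior
\begin{equation}\label{eq:post}
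\pi(dx)\propto e^{-V(x)}\prod_{i=1}^d\bigl(\delta_0(dx_i)+\mu x_i^{\delta-1}dx_i\bigr),\qquad V(x)=G(x)+\tfrac\lambda2|x|^2 .
\end{equation}
The set of non-zero coordinates is called the \emph{model}.

Suppose that $m\,\Id\preceq\nabla^2V\preceq L\,\Id$ with $m>0$, as is the case for every convex $G\in C^2$ with Lipschitz gradient. Put $\kappa=L/m$. Without the atoms, the relaxation time $T$ would be at most $1/m$. With them, $\pi$ is a mixture of $2^d$ mutually singular measures, and no such bound holds. Our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:intro}
C^{-1}\,\tau(\theta^\star)\ \le\ 1+LT\ \le\ C\kappa^2\,\tau(\theta^\star),\qquad C=C(\delta).
\end{equation}
Here $\tau(\theta^\star)$ is the relaxation time of the add--delete Metropolis chain for the posterior on models, with its rate of additions capped at an explicit level $\theta^\star$. Thus the continuous coefficients create no bottleneck of their own, and they remove none, beyond a power of $\kappa$.

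\subsection{Motivation}

\citet{CCPS} sample posteriors with an $\ell_1$ prior by writing the unknown as a Hadamard product $u\odot v$ and running Langevin dynamics on $(u,v)$. To obtain exact zeros, \citet{Sha} makes $u$ sticky. He analyses one coordinate and names the multivariate dynamics as the main open direction.

The basic question for this programme is whether a diffusion can compete with model search. The standard alternative moves directly between models using Bayes factors \citep{MY}. Mixing is best understood for such collapsed chains; see, for example, \citet{YWJ}, \citet{CZ} and \citet{KSTZ}. Outside conjugate models they are idealised algorithms, since each step needs a high-dimensional integral. A sticky diffusion needs only gradients, but it changes model only by carrying a coefficient to or from zero. For the related sticky piecewise deterministic samplers, \citet[Appendix~D.4]{BGMS} remark on the difficulty of comparing mixing times with those of a Gibbs sampler.

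Besides \eqref{eq:intro}, we prove two comparisons of this kind. Both assume that a rescaled stickiness parameter is at most one, and both use that parameter as the cap.
\begin{itemize}
\item An elementary reversible jump sampler has relaxation time at most $C\kappa^3$ times that of the capped chain (Theorem~\ref{thm:rj}).
\item The same holds for the sticky Hadamard--Langevin dynamics, in the time unit $1/\lambda$, if $G$ itself obeys the curvature bounds and $L\ge C_0\lambda^2\kappa^{2/(\delta-1)}$ (Theorem~\ref{thm:had}). Its potential $G(u\odot v)$ is in general not convex and has unbounded Hessian.
\end{itemize}
All three upper bounds permit a restriction such as $|S|\le s$ on the model $S$. Then $\kappa$ is a sparse condition number, which can stay bounded when there are far fewer observations than unknowns. Any spectral gap estimate for the add--delete chain therefore transfers to all three dynamics.

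We know of no earlier comparison of this type that is uniform in $d$. Sticky diffusions on the orthant with $\delta=1$ were constructed by \citet{FGV}. Functional inequalities for sticky Brownian motion have been obtained by interpolating between the interior and the boundary of a domain \citep{KMR,Bor}. Here a model $S$ has $|S|$ faces, and one trace inequality per face would lose a factor $|S|$. Decomposition theorems for Markov chains \citep{MR,Qin1,Qin2} multiply a within-component gap by the gap of an auxiliary chain on labels. That chain is built from the transitions of the sampler or the overlaps of the components, and for random-scan updates the product loses a factor of order $d$. The new ingredient that avoids these losses is Proposition~\ref{prop:trace}.

Several known ideas enter its proof. Separating the diagonal terms of the Bochner formula from the others goes back to \citet{Hel} and \citet{Led}. Lemma~\ref{lem:smooth} is related to the Gibbs sampler bounds of \citet{ALZ}, the duality argument of \citet{KV} and the smoothing method of \citet{AP}. Differentiating a conditional mean and estimating the resulting covariance is the two-scale method of \citet{GOVW}.

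\subsection{Outline of the paper}

Section~\ref{sec:back} defines the diffusion and the model-space chains. Section~\ref{sec:within} proves the trace inequality, and Section~\ref{sec:main} deduces \eqref{eq:intro}. The sampler is treated in Section~\ref{sec:rj} and the Hadamard--Langevin dynamics in Section~\ref{sec:had}. Appendix~\ref{app} contains the Bochner argument and the single-coordinate estimates.

\section{Background}\label{sec:back}

Throughout, $c,C>0$ denote constants that depend only on $\delta$. We use two classical facts, both found in \citet{BL}. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). For a probability density $e^{-\Psi}$ on an interval with $\Psi''>0$,
\begin{equation}\label{eq:bl}
\Var h\le\int (h')^2\,(\Psi'')^{-1}e^{-\Psi}.
\end{equation}

\subsection{The posterior and its diffusion}

Let $\M\ne\{\emptyset\}$ be a non-empty family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. Its members are the admissible models. The \emph{product prior} is the case in which all subsets are admissible. Write $S-i=S\setminus\{i\}$. Coefficients take values in an interval $\E$, and $\E_S=\{x\in\E^d: x_j=0\text{ for }j\notin S\}$. The symbol $\nabla_S$ denotes differentiation in the coordinates of $S$.

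\begin{assumption}\label{ass}
The potential $V\in C^2(\E^d)$ satisfies, for some $0<m\le L$,
\begin{equation}\label{eq:curv}
m\,\Id\preceq\nabla_S^2V(x)\preceq L\,\Id,\qquad S\in\M,\ x\in\E_S .
\end{equation}
With $\kappa=L/m$, the slab weight $\sigma$ is of one of two types.
\begin{itemize}
\item[(a)] \emph{CIR slab:} $\E=[0,\infty)$ and $\sigma(t)=t^{\delta-1}$ with $\delta\in[1,2)$.
\item[(b)] \emph{Signed slab:} $\E=\R$, and $\sigma$ is continuous with $|\log\sigma|\le1/(4\kappa)$. In formulas for this case, $\delta$ is read as $1$.
\end{itemize}
\end{assumption}

Case (a) contains \eqref{eq:post}. Case (b) with $\sigma\equiv1$ contains the usual Gaussian spike-and-slab prior. A non-constant $\sigma$ will be needed in Section~\ref{sec:had}.

The posterior given the model, the model posterior and the full posterior are
\[
\pi_S(dx)=Z_S^{-1}e^{-V(x)}\prod_{i\in S}\sigma(x_i)\,dx_i\ \text{ on }\E_S,\qquad p(S)\propto\mu^{|S|}Z_S,\qquad \pi=\sum_{S\in\M}p(S)\,\pi_S,
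\]
where $\pi_\emptyset=\delta_0$ and $Z_\emptyset=e^{-V(0)}$. For $f\in C^1_c(\E^d)$, set
\begin{equation}\label{eq:form}
\mathcal E(f)=\sum_{S\in\M}p(S)\,\pi_S\bigl(|\nabla_Sf|^2\bigr).
\end{equation}
This is a sum of closable forms. Its closure is a regular, strongly local Dirichlet form on $L^2(\pi)$, and so defines a reversible diffusion \citep[Chapter~7]{FOT}. For the product prior, the integration by parts \eqref{eq:ibp} shows that the generator is a sum of one-dimensional sticky generators. The $i$th has speed measure $\mu^{-1}\delta_0+\sigma\,dt$, with an added drift $-\partial_iV$ away from zero. For \eqref{eq:post}, this is the generator of \eqref{eq:sde}.

The \emph{relaxation time} $T$ is the least constant with $\Var_\pi f\le T\,\mathcal E(f)$ for all $f$. Equivalently, the semigroup contracts centred functions in $L^2(\pi)$ by the factor $e^{-t/T}$. We use the same term for other Dirichlet forms.

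We often integrate along coordinate lines. For $i\in S\in\M$ and $x\in\E_{S-i}$, put $\varrho_x(t)=\sigma(t)e^{V(x)-V(x+te_i)}$. Then, for $h\ge0$,
\begin{equation}\label{eq:line}
p(S)\,\pi_S(h)=\mu\,p(S-i)\int\pi_{S-i}(dx)\int_\E h(x+te_i)\,\varrho_x(t)\,dt .
\end{equation}

\subsection{Chains on model space}

\begin{definition}[capped add--delete chain]
Let $\theta_{S,i}\in(0,1]$ for $i\in S\in\M$. The chain with cap $\theta$ jumps from $S-i$ to $S$ at rate $\min\{\theta_{S,i},\,p(S)/p(S-i)\}$ and is reversible for $p$. Its Dirichlet form is
\[
\mathcal D_\theta(F)=\sum_{S\in\M}\sum_{i\in S}\min\{p(S),\,\theta_{S,i}\,p(S-i)\}\,\bigl(F(S)-F(S-i)\bigr)^2,
\]
and its relaxation time is denoted by $\tau(\theta)$.
\end{definition}

The cap $\theta\equiv1$ gives the collapsed Metropolis chain of \citet{MY}, with $d$ proposals per unit time. Testing with $F=\one_{\{i\in S\}}$ and comparing forms gives
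\begin{equation}\label{eq:tau}
\tfrac12\le\tau(1)\le\tau(\theta)\le\tau(1)/\min\theta .
\end{equation}

Let $\zeta(b)=\max\{-b,0\}$ in case (a) and $\zeta(b)=|b|$ in case (b). The cap that describes the diffusion is
\begin{equation}\label{eq:cap}
\theta^\star_{S,i}=\min\bigl\{1,\ \mu_\star(1+z_{S,i})^{2-\delta}\bigr\},\qquad
\mu_\star=\mu L^{-\delta/2},\qquad z_{S,i}=L^{-1/2}\zeta\bigl(\pi_{S-i}(\partial_iV)\bigr).
\end{equation}
Thus $z_{S,i}$ is the mean score for adding $i$ to the model $S-i$.

The change of variable $x\mapsto\sqrt L\,x$ replaces $(m,L,\mu,T)$ by $(1/\kappa,1,\mu_\star,LT)$ and preserves $p$ and $\theta^\star$. We take $L=1$ and $\mu=\mu_\star$ in Section~\ref{sec:within} and in the proofs of Sections~\ref{sec:main} and~\ref{sec:rj}.

\section{Inequalities within a model}\label{sec:within}

\subsection{Smoothing in all coordinates}

Let $V\in C^2(\E^n)$ satisfy $\kappa^{-1}\Id\preceq\nabla^2V\preceq\Id$. Let $\mathfrak m=a\delta_0+\sigma\,dt$ with $a\ge0$, and consider the probability measure $\nu\propto e^{-V}\mathfrak m^{\otimes n}$. Norms are those of $L^2(\nu)$. Write $D_i=\one_{\{x_i\ne0\}}\partial_i$ and $\|Dg\|^2=\sum_i\|D_ig\|^2$.

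Let $\cH_i$ consist of those $g\in L^2(\nu)$ that have a version which is locally absolutely continuous in $x_i\in\E$ on almost every line, with $\|D_ig\|<\infty$. Put $\cH=\bigcap_i\cH_i$. For $f\in L^2(\nu)$ and $g_i\in\cH_i$, define
\begin{equation}\label{eq:K}
\K=\sum_{i}\bigl(\|f-g_i\|^2+\|D_ig_i\|^2\bigr).
\end{equation}
Each $g_i$ approximates $f$ and is regular in one direction only. The next lemma, proved in Appendix~\ref{app:boch}, merges them into a single function.

\begin{lemma}[smoothing]\label{lem:smooth}\leavevmode
\begin{itemize}
\item[(i)] There is $g\in\cH$ with $\|f-g\|^2+\|Dg\|^2\le2\K$.
\item[(ii)] If $a=0$, then $\Var_\nu h\le2\,\nu\bigl(\nabla h\cdot(\nabla^2V)^{-1}\nabla h\bigr)$ for $h\in\cH$.
\item[(iii)] $C^1_c(\E^n)$ is dense in $\cH$ for the norm $\|h\|+\|Dh\|$.
\end{itemize}
\end{lemma}

If $\Var_\nu h\le T_\nu\|Dh\|^2$ on $\cH$, part (i) gives
\begin{equation}\label{eq:hybrid}
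\Var_\nu f\le\bigl(\|f-g\|+T_\nu^{1/2}\|Dg\|\bigr)^2\le2(1+T_\nu)\,\K .
\end{equation}
We also record that
\begin{equation}\label{eq:off}
\bigl\|(\one_{\{i\ne j\}}\partial_{ij}V)_{i,j}\bigr\|_{\rm op}\le1,
\end{equation}
because this matrix is the difference of two matrices lying between $0$ and $\Id$.

\subsection{The trace inequality}

For the rest of this section, $\nu=\pi_S$ for a non-empty $S\in\M$, so that $a=0$. Put $\xi_i=\partial_iV-\nu(\partial_iV\mid x_i)$. Then
\begin{equation}\label{eq:two}
\Var_\nu f\le6\kappa\,\K,\qquad\qquad \nu(\xi_i^2\mid x_i=t)\le2\quad\text{for all }t\in\E .
\end{equation}
The first bound is \eqref{eq:hybrid} with $T_\nu=2\kappa$. For the second, apply Lemma~\ref{lem:smooth}(ii) to $\partial_iV$ in the coordinates of $S-i$. The integrand is at most $\partial_{ii}V\le1$, since Schur complements of $\nabla_S^2V$ are positive. Conditional laws are defined by their densities; in particular, $\nu(\,\cdot\mid x_i=0)=\pi_{S-i}$.

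Define $P_if=\nu(f\mid x_i)$ and $Q_if=\nu(f\xi_i\mid x_i)$. By \eqref{eq:two}, $\|Q_if\|^2\le2\|f\|^2$. Summing such bounds over $i$ costs only a factor of order $\kappa$.

\begin{lemma}[almost orthogonality]\label{lem:orth}
If $f\in L^2(\nu)$ and $\nu(f)=0$, then
\[
\Sigma:=\sum_{i\in S}\bigl(\|P_if\|^2+\|Q_if\|^2\bigr)\le18\kappa\,\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Phi_i=P_if+\xi_iQ_if$ and $\Phi=\sum_i\Phi_i$, so that $\nu(f\Phi)=\Sigma$. We apply the first bound of \eqref{eq:two} to $\Phi$, with $g_j=\Phi-\Phi_j$. Since $\xi_j$ is centred given $x_j$,
\[
\|\Phi-g_j\|^2=\|\Phi_j\|^2\le\|P_jf\|^2+2\|Q_jf\|^2 .
\]
For $i\ne j$, the function $\Phi_i$ depends on $x_j$ only through $\partial_iV$. Hence $g_j\in\cH_j$ and $\partial_jg_j=\sum_{i\ne j}\partial_{ij}V\,Q_if$. By \eqref{eq:off}, $\sum_j\|\partial_jg_j\|^2\le\sum_i\|Q_if\|^2$. Therefore $\K\le3\Sigma$, and $\Sigma^2\le\|f\|^2\Var_\nu\Phi\le18\kappa\|f\|^2\,\Sigma$.
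\end{proof}

The law of $x_i$ under $\pi_S$ has density
\begin{equation}\label{eq:marg}
r_{S,i}\,\sigma(t)\,e^{-U_i(t)},\qquad U_i(0)=0,\qquad r_{S,i}=\frac{Z_{S-i}}{Z_S}=\frac{\mu\,p(S-i)}{p(S)} .
\end{equation}
The appearance of the Bayes factor here is the Savage--Dickey identity \citep{Dic}. Differentiating under the integral gives
\[
U_i'=\nu(\partial_iV\mid x_i),\qquad U_i''=\nu(\partial_{ii}V-\xi_i^2\mid x_i)\le1 .
\]
In case (a), $U_i$ is convex by Pr\'ekopa's theorem. Set
\[
w_{S,i}=\min\bigl\{1,\ r_{S,i}(1+z_{S,i})^{2-\delta}\bigr\}.
\]

\begin{proposition}[trace inequality for all faces]\label{prop:trace}
Let $f\in L^2(\pi_S)$. For $i\in S$, let $g_i$ be bounded and measurable on $\E_S$, and continuously differentiable in $x_i$ with $\partial_ig_i$ bounded. With $\K$ as in \eqref{eq:K},
\[
\sum_{i\in S}w_{S,i}\bigl(\pi_S(f)-\pi_{S-i}(g_i)\bigr)^2\le C\kappa^2\,\K .
\]
In particular, for $f\in C_c^1$,
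\begin{equation}\label{eq:trace}
\sum_{i\in S}w_{S,i}\bigl(\pi_S(f)-\pi_{S-i}(f)\bigr)^2\le C\kappa^2\,\pi_S\bigl(|\nabla_Sf|^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Subtract $\pi_S(f)$ from $f$ and from every $g_i$, and let $\phi_i=P_ig_i$. As $e^{-V}$ has Gaussian decay and $\partial_iV$ has linear growth, we may differentiate under the integral. This gives
\[
\phi_i(0)=\pi_{S-i}(g_i),\qquad \phi_i'=P_i\partial_ig_i-Q_ig_i .
\]
Apply Lemma~\ref{lem:cap} to $U_i$. By \eqref{eq:marg}, its constants are $B=1/r_{S,i}$ and $z=z_{S,i}$. After multiplying by $r_{S,i}$, we obtain
\[
w_{S,i}\,\phi_i(0)^2\le C\bigl(\|\phi_i\|^2+\|\phi_i'\|^2\bigr).
\]
Moreover,
\[
\|\phi_i\|\le\|P_if\|+\|f-g_i\|,\qquad
\|\phi_i'\|\le\|\partial_ig_i\|+\|Q_if\|+\sqrt2\,\|f-g_i\| .
\]
By Lemma~\ref{lem:orth}, the sum over $i$ is at most $C(\kappa\|f\|^2+\K)$. Finally, $\|f\|^2\le6\kappa\K$ by \eqref{eq:two}. The choice $g_i=f$ gives \eqref{eq:trace}.
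\end{proof}

\section{Relaxation time of the sticky CIR process}\label{sec:main}

\begin{theorem}[reduction to model space]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\mu>0$, and let $\theta^\star$ be given by \eqref{eq:cap}. Then
\[
1+LT\le C\kappa^2\,\tau(\theta^\star).
\]
For the product prior, we also have $1+LT\ge C^{-1}\tau(\theta^\star)$. The constant $C$ depends only on $\delta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $f\in C^1_c$ and $F(S)=\pi_S(f)$. By \eqref{eq:marg},
\[
\min\{p(S),\,\theta^\star_{S,i}\,p(S-i)\}\le p(S)\,w_{S,i}.
\]
Hence \eqref{eq:trace} gives $\mathcal D_{\theta^\star}(F)\le C\kappa^2\mathcal E(f)$. With Lemma~\ref{lem:smooth}(ii),
\begin{equation}\label{eq:split}
\Var_\pi f=\sum_Sp(S)\Var_{\pi_S}f+\Var_pF\le\bigl(2\kappa+C\kappa^2\tau(\theta^\star)\bigr)\mathcal E(f).
\end{equation}
The claim follows because $\tau(\theta^\star)\ge1/2$.

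\emph{Lower bound.} For the product prior, $\pi$ is the measure $\nu$ of Lemma~\ref{lem:smooth} with $n=d$ and $a=1/\mu$. By part (iii) of that lemma, \eqref{eq:hybrid} holds with $T_\nu=T$. Given $F$, let $f(x)=F(\{j:x_j\ne0\})$.

Fix $i\in S$ and put $\Delta=F(S-i)-F(S)$. We define $g_i$ on the lines $x+te_i$ for which $x$ has model $S-i$. There are three useful choices. The constant $F(S-i)$ contributes $p(S)\Delta^2$ to $\K$, and the constant $F(S)$ contributes $p(S-i)\Delta^2$. The third choice is
\[
g_i(x+te_i)=F(S)+\Delta\,\bigl(1-y(x)|t|\bigr)_+,\qquad y(x)=1+\zeta(\partial_iV(x)).
\]
It agrees with $f$ at $t=0$ and for $|t|\ge1/y(x)$. For $|t|\le1/y(x)$, convexity gives $\varrho_x(t)\le e\,\sigma(t)$. By \eqref{eq:line}, this choice contributes at most $C\mu\,p(S-i)\,\pi_{S-i}(y^{2-\delta})\,\Delta^2$. The second bound of \eqref{eq:two} at $t=0$ gives $\pi_{S-i}(y)\le1+z_{S,i}+\sqrt2$. Since $0<2-\delta\le1$, Jensen's inequality yields $\pi_{S-i}(y^{2-\delta})\le3(1+z_{S,i})^{2-\delta}$.

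Take the cheapest choice for each pair $(S,i)$. Membership of $\cH_i$ requires no regularity across lines, so $g_i\in\cH_i$ and $\K\le C\mathcal D_{\theta^\star}(F)$. By \eqref{eq:hybrid}, $\Var_pF=\Var_\pi f\le C(1+T)\,\mathcal D_{\theta^\star}(F)$.
\end{proof}

\begin{remark}[the cap and the condition number]\label{rem:sharp}
If $\mu_\star\ge1$, then $\theta^\star\equiv1$ and the comparison is with the ordinary Metropolis chain. For small $\mu_\star$, the cap cannot be dropped. Take $d=1$ and $V(x)=(x-b)^2/2$, with $b>0$ chosen so that $p(\emptyset)=1/2$. Then $\tau(1)=1/2$ and $b\asymp|\log\mu|^{1/2}$ as $\mu\to0$, while the theorem gives $T\asymp\mu^{-1}|\log\mu|^{\delta/2-1}$.

At least one power of $\kappa$ is needed. In case (b) with $\sigma\equiv1$, $d=L=\mu=1$ and $V=x^2/(2\kappa)$, we have $\tau(\theta^\star)\le1$, and the test function $x$ gives $T\ge\kappa$.
\end{remark}

\begin{remark}[bounding the model-space chain]\label{rem:uni}
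Suppose that each model $S$ other than the mode $S_0$ has an add--delete neighbour $S'$ with $p(S')\ge4d\,p(S)$. Conditions of this type, and the following path argument, are standard \citep{YWJ,CZ}. The map $S\mapsto S'$ defines a tree, in which the descendants of $S$ at depth $k$ have total mass at most $4^{-k}p(S)$. Apply $(\sum_{k\ge0}a_k)^2\le2\sum_k2^ka_k^2$ along the path from each model to $S_0$. This gives
\[
\sum_Sp(S)\bigl(F(S)-F(S_0)\bigr)^2\le4\sum_{S\ne S_0}p(S)\bigl(F(S)-F(S')\bigr)^2\le4\,\mathcal D_1(F).
\]
So $\tau(1)\le4$, and $LT\le C\kappa^2/\min\{1,\mu_\star\}$ under Assumption~\ref{ass}, whether or not the likelihood is conjugate.
\end{remark}

\section{MCMC sampler without marginal likelihoods}\label{sec:rj}

Proposition~\ref{prop:trace} does not require $f$ to be smooth, so it also applies to jump processes. Algorithm~\ref{alg} is a reversible jump sampler \citep{Gre} that imitates the diffusion at the spatial scale $L^{-1/2}$.

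\begin{algorithm}[ht]
\caption{Exact local sampler for $\pi$}\label{alg}
Set $\epsilon=L^{-1/2}$ and $I_\epsilon=\E\cap[-\epsilon,\epsilon]$. From the state $x$, propose $x'$ by changing one coordinate, at the following rates.
\begin{enumerate}
\item \textsc{Shift.} For each $i$ with $x_i\ne0$, at rate $1$, draw $x_i'$ uniformly from $[x_i-\epsilon,x_i+\epsilon]$. If $x_i'\in\E$, accept with probability $1\wedge\bigl(e^{V(x)-V(x')}\sigma(x'_i)/\sigma(x_i)\bigr)$.
\item \textsc{Stick.} For each $i$ with $0<|x_i|\le\epsilon$, at rate $1$, set $x'_i=0$. Accept with probability $1\wedge e^{V(x)-V(x')}$.
\item \textsc{Release.} For each $i$ with $x_i=0$, at rate $\mu\int_{I_\epsilon}\sigma$, draw $x_i'$ with density proportional to $\sigma$ on $I_\epsilon$. If the new model is in $\M$, accept with probability $1\wedge e^{V(x)-V(x')}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[relaxation time of the sampler]\label{thm:rj}
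Let Assumption~\ref{ass} hold and suppose that $\mu_\star\le1$. Algorithm~\ref{alg} is reversible for $\pi$, and its relaxation time satisfies
\[
T_{\rm RJ}\le C\kappa^3\,\tau(\mu_\star)\le C\kappa^3\,\tau(1)/\mu_\star .
\]
\end{theorem}

\begin{proof}
Detailed balance follows from \eqref{eq:line}, which also gives the Dirichlet form
\begin{equation}\label{eq:J}
\mathcal J(f)=\sum_{S\in\M}\sum_{i\in S}\mu\,p(S-i)\int\mathsf j(f)\,d\pi_{S-i}.
\end{equation}
Here $f$ is restricted to the line $x+te_i$ and, with $\varrho=\varrho_x$,
\begin{equation}\label{eq:j}
\mathsf j(f)=\frac14\iint_{|s-t|\le1}\bigl(\varrho(s)\wedge\varrho(t)\bigr)\bigl(f(s)-f(t)\bigr)^2ds\,dt+\int_{I_1}(\sigma\wedge\varrho)\,\bigl(f-f(0)\bigr)^2dt .
\end{equation}
The rates are bounded, so it suffices to consider bounded $f$.

\emph{Step 1: along each line.} For $i\in S$, let $B(x)=\int\varrho_x$. Let $g_i$ be the mean of $f$ on the line with respect to $\varrho_x/B(x)$, regarded as a function on $\E_S$ that does not depend on $x_i$. Evaluating the infimum in Lemma~\ref{lem:jump} gives
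\begin{equation}\label{eq:1d}
\int(f-g_i)^2\varrho_x+\frac{B(x)}{1+B(x)}\bigl(g_i(x)-f(x)\bigr)^2\le C\kappa\,\mathsf j(f).
\end{equation}
Let $\K_S$ be the quantity \eqref{eq:K} for $\pi_S$ and these $g_i$. By \eqref{eq:line} and \eqref{eq:1d},
\begin{equation}\label{eq:KS}
\sum_Sp(S)\,\K_S\le C\kappa\,\mathcal J(f).
\end{equation}

\emph{Step 2: on each face.} Write $r=r_{S,i}$. We claim that $\pi_{S-i}(1/B)\le C(1+r)$. With $b=\partial_iV(x)$, we have $\varrho_x(t)\ge\sigma(t)e^{-bt-t^2/2}$. In case (b), this gives $B\ge c$. In case (a), it gives $B\ge c(1+b_+)^{-\delta}$. Put $\bar b=\pi_{S-i}(\partial_iV)=U_i'(0)$. By \eqref{eq:two} and $\delta\le2$,
\[
\pi_{S-i}\bigl((1+b_+)^\delta\bigr)\le(1+\sqrt2+\bar b_+)^\delta .
\]
If $\bar b>0$, convexity of $U_i$ gives $1/r=\int\sigma e^{-U_i}\le\Gamma(\delta)\,\bar b^{-\delta}$. This proves the claim.

Now use the Cauchy--Schwarz inequality, \eqref{eq:1d} and $(1\wedge r)(1+r)\le2r$. Since $p(S)r=\mu\,p(S-i)$,
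\begin{equation}\label{eq:face}
p(S)(1\wedge r)\bigl(\pi_{S-i}(g_i-f)\bigr)^2\le C\kappa\,\mu\,p(S-i)\int\mathsf j(f)\,d\pi_{S-i}.
\end{equation}

\emph{Step 3: summation.} For $F(S)=\pi_S(f)$,
\[
F(S)-F(S-i)=\bigl[\pi_S(f)-\pi_{S-i}(g_i)\bigr]+\pi_{S-i}(g_i-f).
\]
The weight of this pair in $\mathcal D_\mu$ is $p(S)(1\wedge r)\le p(S)w_{S,i}$. Proposition~\ref{prop:trace} and \eqref{eq:KS} control the first term, and \eqref{eq:face} controls the second. Thus $\mathcal D_\mu(F)\le C\kappa^3\mathcal J(f)$. Also $\sum_Sp(S)\Var_{\pi_S}f\le C\kappa^2\mathcal J(f)$, by \eqref{eq:two} and \eqref{eq:KS}. The variance decomposition in \eqref{eq:split} and the bounds \eqref{eq:tau} complete the proof.
\end{proof}

\begin{remark}[cost]
In model $S$, the algorithm evaluates $V$ at rate at most $2|S|+3\mu_\star d$. Let $\bar s$ be the posterior mean of $|S|$. At stationarity, the expected number of evaluations per relaxation time is at most
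\[
C\kappa^3\Bigl(1+\frac{\bar s}{\mu_\star d}\Bigr)\,d\,\tau(1).
\]
The collapsed Metropolis chain makes $d\,\tau(1)$ proposals per relaxation time. When $\bar s=O(\mu_\star d)$, each of its steps is therefore replaced by $O(\kappa^3)$ plain likelihood evaluations. A warm start is not required: the origin is an atom of $\pi$, and from it the total-variation error at time $t$ is at most $p(\emptyset)^{-1/2}e^{-t/T_{\rm RJ}}$.
\end{remark}

\section{Extension to Hadamard--Langevin dynamics}\label{sec:had}

We turn to the multivariate model proposed by \citet{Sha}. Fix $\delta\in(1,2)$ and $G\in C^2(\R^d)$. On $[0,\infty)^d\times\R^d$, let
\[
\hat\pi(du,dv)\propto e^{-G(u\odot v)-\lambda(|u|^2+|v|^2)/2}\prod_{i=1}^d\bigl(\delta_0(du_i)+\mu u_i^{\delta-1}du_i\bigr)\,dv,
\]
restricted to $\{i:u_i>0\}\in\M$. The sticky Hadamard--Langevin dynamics is the diffusion associated with the closure of
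\[
\hat{\mathcal E}(f)=\sum_{i=1}^d\hat\pi\bigl(\one_{\{u_i>0\}}|\partial_{u_i}f|^2+|\partial_{v_i}f|^2\bigr),\qquad f\in C_c^1 .
\]
For the product prior, this form corresponds to \eqref{eq:sde} with the potential $G(u\odot v)$, coupled to ordinary Langevin dynamics for $v$. Let $\hat T$ be its relaxation time. In this section, $p$ is the law of $\{i:u_i>0\}$ under $\hat\pi$, and $\tau$ refers to this $p$.

\begin{theorem}[relaxation time of the Hadamard dynamics]\label{thm:had}
There are $C_0$ and $C$, depending only on $\delta\in(1,2)$, with the following property. Suppose that $G$ satisfies \eqref{eq:curv} in place of $V$, with $\E=\R$, and that
\[
L\ge C_0\,\lambda^2\kappa^{2/(\delta-1)},\qquad \mu_{\rm H}:=\mu\,\lambda^{1-\delta/2}L^{-1/2}\le1 .
\]
Then
\[
\lambda\hat T\le C\kappa^3\,\tau(\mu_{\rm H})\le C\kappa^3\,\tau(1)/\mu_{\rm H}.
\]
\end{theorem}

For example, let $G(x)=|y-Ax|^2/2$ with $n$ observations, and let $\M=\{S:|S|\le s\}$. Suppose that the $s$-sparse eigenvalues of $A^{\mathsf T}A/n$ lie in a fixed compact subinterval of $(0,\infty)$, that $\lambda$ is fixed and that $\mu\le1$. Then the hypotheses hold for every $y$ once $n$ exceeds a constant. Under the condition of Remark~\ref{rem:uni}, the conclusion is $\hat T=O(\sqrt n/\mu)$.

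\begin{proof}
Rescale $u$ and $v$ by $\sqrt\lambda$. This replaces $(\mu,L,\hat T)$ by $(\mu\lambda^{-\delta/2},L/\lambda^2,\lambda\hat T)$ and preserves $\kappa$, so we may take $\lambda=1$.

\emph{Step 1: the law of $x=u\odot v$.} Up to normalisation, this law is the restriction of $e^{-G(x)}\prod_i(\delta_0(dx_i)+\mu q(x_i)\,dx_i)$ to admissible models, where
\begin{equation}\label{eq:q}
q(t)=\int_0^\infty k(t,u)\,du,\qquad k(t,u)=(2\pi)^{-1/2}u^{\delta-2}e^{-(u^2+t^2/u^2)/2}.
\end{equation}
Note that $q(0)<\infty$ because $\delta>1$. Let $H=\log(q(0)/q)$, $L_1=\max\{2,q(0)^2\}\,L$, $\epsilon=L_1^{-1/2}$ and $\kappa_1=2L_1/m$. Taking $C_0\ge1$ ensures that $\epsilon\le1$.

Mollify $H$ at scale $\epsilon$ and subtract a constant, to obtain a smooth $H_1$ with $H_1(0)=0$. By Lemma~\ref{lem:site}(i),
\[
|H-H_1|\le C\epsilon^{\delta-1},\qquad|H_1''|\le CL_1\epsilon^{\delta-1}.
\]
By hypothesis, $\epsilon^{\delta-1}\le C_0^{-(\delta-1)/2}/\kappa$. For large $C_0$, these two bounds are at most $1/(4\kappa_1)$ and $m/2$, respectively. Hence the law of $x$ is a posterior $\pi$ of type (b). Its potential is $V=G+\sum_iH_1(x_i)$, with curvature between $m/2$ and $L_1$. Its slab weight is $\sigma=e^{H_1-H}$, and its stickiness parameter is $\mu q(0)$. The rescaled parameter $\mu_\star=\mu q(0)\epsilon$ lies in $[c\mu_{\rm H},\mu_{\rm H}]$. Theorem~\ref{thm:rj} now gives, for bounded $h$,
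\begin{equation}\label{eq:h1}
\Var_\pi h\le C\kappa^3\,\tau(\mu_{\rm H})\,\mathcal J(h).
\end{equation}

\emph{Step 2: variance given $x$.} Given $x$, the pairs $(u_i,v_i)$ are independent, with the laws $\eta_{x_i}$ of Appendix~\ref{app:site}. By Lemma~\ref{lem:site}(ii) and tensorisation of variance,
\begin{equation}\label{eq:h2}
\hat\pi\bigl(\Var(f\mid x)\bigr)\le64\,\hat{\mathcal E}(f).
\end{equation}

\emph{Step 3: the conditional mean.} Let $h(x)=\int f\,d\bigotimes_j\eta_{x_j}$. We show that $\mathcal J(h)\le C\hat{\mathcal E}(f)$. Fix $i\in S\in\M$ and $x$ with model $S-i$. Put $g(t)=G(x+te_i)-G(x)$ and $\rho=\mu qe^{-g}$. In the present units, the line term $\mu_\star\mathsf j(h)$ of \eqref{eq:J} equals
\[
\frac1{4\epsilon}\iint_{|s-t|\le\epsilon}\bigl(\rho(s)\wedge\rho(t)\bigr)\bigl(h(s)-h(t)\bigr)^2ds\,dt+\int_{-\epsilon}^\epsilon\min\{\mu q(0)\sigma,\rho\}\,\bigl(h-h(0)\bigr)^2dt .
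\]
This expression is convex in $h$, and the laws $\eta_{x_j}$ for $j\ne i$ do not vary along the line. By Jensen's inequality, we may fix the other pairs $(u_j,v_j)$ and average over them afterwards. Lemma~\ref{lem:site}(iii) applies, because $\mu\epsilon\le\mu_{\rm H}\le1$ and $0\le g''\le\epsilon^{-2}$.

Integrate the resulting bound against $p(S-i)\,\pi_{S-i}$. The $(S,i)$ term of $\mathcal J(h)$ is then at most $C$ times the part of the $i$th term of $\hat{\mathcal E}(f)$ that comes from the models $S$ and $S-i$. For fixed $i$, these pairs of models are disjoint. Thus $\mathcal J(h)\le C\hat{\mathcal E}(f)$. Adding \eqref{eq:h1} and \eqref{eq:h2}, and using \eqref{eq:tau}, proves the theorem.
\end{proof}

\section{Conclusion}

For a strongly convex potential with Lipschitz gradient and a product prior, the relaxation of the multivariate sticky CIR process is determined, up to a power of the condition number, by an explicit chain on models. Under the hypotheses of Theorems~\ref{thm:rj} and~\ref{thm:had}, chains of the same type control an exact local sampler and the sticky Hadamard--Langevin dynamics.

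These are comparison theorems: they do not assert that model search is fast for every data set. The best power of $\kappa$ in Theorem~\ref{thm:main} lies between one and two, and we have not determined it. We have no matching lower bound for constrained priors or for the Hadamard dynamics, and we do not know how far the condition on $L$ in Theorem~\ref{thm:had} can be relaxed. A logarithmic Sobolev version of Proposition~\ref{prop:trace} would improve the dependence on the initial state.

\appendix
\section{Technical lemmas and proofs}\label{app}

\subsection{Proof of the smoothing lemma}\label{app:boch}

We first work on the box $I^n$, where $I=\E\cap[-R,R]$, with $\nu$ restricted to it.

\emph{Step 1: a core.} Consider the form $\int_I(\phi')^2\sigma$ on $L^2(I,\mathfrak m)$, defined on absolutely continuous functions of finite energy. Since $1/\sigma$ is integrable on $I$, its domain embeds compactly in $C(I)$. The form is therefore closed and has an orthonormal basis of eigenfunctions, with eigenvalues $0=\omega_0<\omega_1\le\cdots\to\infty$. Approximating $\phi'$ in $L^2(\sigma)$ shows that $C^1(I)$ is dense in its domain.

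Let $\mathcal C$ be the span of the tensor products of these eigenfunctions. Let $A_i$ multiply the product with index $k$ by $\omega_{k_i}$. On the box, $e^{-V}$ is bounded above and below. By Parseval's identity, $\cH_i$ consists of the functions whose coefficients satisfy $\sum_k(1+\omega_{k_i})\hat g_k^2<\infty$. Hence $\cH$ embeds compactly in $L^2$, the space $\mathcal C$ is dense in $\cH$, and $\mathcal C$ is a core for $A=\sum_iA_i$ on $L^2(\mathfrak m^{\otimes n})$.

Put $N_i=A_i+\partial_iV\,D_i$. The identity $e^{-V}D_ih=D_i(e^{-V}h)+e^{-V}h\,D_iV$ gives, in $L^2(\nu)$,
\begin{equation}\label{eq:ibp}
\langle D_ih,D_iu\rangle=\langle h,N_iu\rangle,\qquad h\in\cH_i,\ u\in\operatorname{dom}A .
\end{equation}
Multiplication by $e^{-V}$ is an isomorphism of $\cH$ and of $L^2$. So the same identity shows that the self-adjoint operator of the form $\|Du\|^2$ on $\cH$ is $N=\sum_iN_i$, with domain $\operatorname{dom}A$. Each $N_i$ and $D_i$ is continuous for the graph norm of $A$.

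\emph{Step 2: the off-diagonal Bochner identity.} Let $u\in\mathcal C$ and $i\ne j$. Then $N_ju\in\cH_i$, and
\[
D_iN_ju=N_jD_iu+\one_{\{x_i\ne0\}}\,\partial_{ij}V\,D_ju .
\]
Apply \eqref{eq:ibp} in the direction $i$. Then integrate by parts on each line in the direction $j$, where $D_iu$ is a finite sum of eigenfunctions. We obtain
\[
\langle N_iu,N_ju\rangle=\|D_jD_iu\|^2+\nu(\partial_{ij}V\,D_iu\,D_ju).
\]
Thus the atoms produce no corner terms. By density, for all $u\in\operatorname{dom}A$,
\begin{equation}\label{eq:boch}
\|Nu\|^2\ge\sum_i\|N_iu\|^2+\sum_{i\ne j}\nu(\partial_{ij}V\,D_iu\,D_ju).
\end{equation}

\emph{Step 3: part (i).} Let $g=(\Id+N)^{-1}f$, so that $f-g=Ng$. Put $Y=\|Ng\|^2+\|Dg\|^2$. By \eqref{eq:boch} and \eqref{eq:off}, $\sum_i\|N_ig\|^2\le Y$. By \eqref{eq:ibp} and the Cauchy--Schwarz inequality,
\[
Y=\langle f,Ng\rangle=\sum_i\bigl(\langle f-g_i,N_ig\rangle+\langle D_ig_i,D_ig\rangle\bigr)\le\K^{1/2}(2Y)^{1/2}.
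\]
Hence $Y\le2\K$.

\emph{Step 4: part (ii).} Let $a=0$, normalise $\nu$ on the box, and take $u\in\operatorname{dom}A$. Choose $\psi\in\cH_i$ with $\partial_i\psi=\partial_{ii}V\,\partial_iu$ and with mean zero on each line in the direction $i$. Put $X=\nu(\partial_{ii}V(\partial_iu)^2)$. Then $\|\psi\|^2\le e^{1/(2\kappa)}X$. In case (a), this follows from \eqref{eq:bl}, as $-\log\sigma$ is convex. In case (b), use \eqref{eq:bl} with $\sigma\equiv1$ and the bound $\sup\sigma/\inf\sigma\le e^{1/(2\kappa)}$.

Since $X=\langle\psi,N_iu\rangle$, it follows that
\[
\|N_iu\|^2\ge e^{-1/(2\kappa)}X\ge X-\|\partial_iu\|^2/(2\kappa).
\]
So \eqref{eq:boch} gives $\|Nu\|^2\ge\frac12\nu(\nabla u\cdot\nabla^2V\,\nabla u)$. The operator $N$ has compact resolvent and its kernel consists of the constants. We may therefore solve $Nu=h-\nu(h)$, and then
\[
\Var_\nu h=\nu(\nabla h\cdot\nabla u)\le\nu\bigl(\nabla h\cdot(\nabla^2V)^{-1}\nabla h\bigr)^{1/2}(2\Var_\nu h)^{1/2}.
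\]

\emph{Step 5: removing the box.} Part (ii) passes directly to the limit $R\to\infty$. The functions $g$ of Step 3 are bounded in $\cH$ on every fixed box, uniformly in large $R$. A diagonal weak limit satisfies (i) by lower semicontinuity. For (iii), approximate $h\in\cH$ by $\chi h$, where $\chi$ is a smooth cutoff. On a box containing the support of $\chi$, Step 1 approximates $h$ by sums of tensor products of $C^1$ functions. \qed

\subsection{One-dimensional estimates}

We use Hardy's inequality in the following form. If $\int_t^\infty\varrho\le M\varrho(t)$ for $t\ge t_1$, and $h$ is bounded and locally Lipschitz, then
\begin{equation}\label{eq:hardy}
\int_{t_1}^\infty\bigl(h-h(t_1)\bigr)^2\varrho\le4M^2\int_{t_1}^\infty(h')^2\varrho .
\end{equation}
Indeed, Fubini's theorem bounds the left side by $2M\int_{t_1}^\infty|h-h(t_1)|\,|h'|\,\varrho$, and the Cauchy--Schwarz inequality applies.

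In the next two lemmas, $\sigma$ is of type (a) or (b), $U\in C^2(\E)$ satisfies $U(0)=0$, and $\varrho=\sigma e^{-U}$ has finite integral $B$.

\begin{lemma}[value at the origin]\label{lem:cap}
Suppose that $U''\le1$ and, in case (a), that $U$ is convex. With $z=\zeta(U'(0))$, every $\phi\in C^1(\E)$ satisfies
\[
\min\{B,(1+z)^{2-\delta}\}\,\phi(0)^2\le C\int\bigl(\phi^2+(\phi')^2\bigr)\varrho .
\]
\end{lemma}

\begin{proof}
For $0\le t\le\ell$, we have $\phi(0)^2\le2\phi(t)^2+2\int_0^\ell\varrho^{-1}\int_0^\ell(\phi')^2\varrho$. Averaging in $t$ with weight $\varrho$ gives
\[
\phi(0)^2\le2M_\ell\int\bigl(\phi^2+(\phi')^2\bigr)\varrho,\qquad M_\ell=\max\Bigl\{\Bigl(\int_0^\ell\varrho\Bigr)^{-1},\ \int_0^\ell\varrho^{-1}\Bigr\}.
\]
Let $b=U'(0)$. In case (b), reflect the line so that $b\le0$. On $[0,1]$, we have $\varrho(t)\ge c\,t^{\delta-1}e^{-bt}$.

If $b\le1$, then $\varrho(t)\ge c\,t^{\delta-1}e^{(1+z)t}$ on $[0,1]$. Hence $\int_0^1\varrho\ge c(1+z)$ and $\int_0^1\varrho^{-1}\le C(1+z)^{\delta-2}$. So $M_1\le C(1+z)^{\delta-2}$.

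If $b>1$, we are in case (a), and $M_{1/b}\le Cb^\delta$. Convexity gives $B\le\Gamma(\delta)b^{-\delta}$, so $M_{1/b}\le C/B$.
\end{proof}

\begin{lemma}[the sampler on a line]\label{lem:jump}
Suppose that $1/\kappa\le U''\le1$, and let $\mathsf j$ be given by \eqref{eq:j}. For bounded measurable $f$,
\[
\inf_{\gamma\in\R}\Bigl\{\int(f-\gamma)^2\varrho+\bigl(\gamma-f(0)\bigr)^2\Bigr\}\le C\kappa\,\mathsf j(f).
\]
\end{lemma}

\begin{proof}
In case (b), replacing $\sigma$ by $1$ changes both sides by bounded factors, so we assume that $\sigma\equiv1$. Then in both cases $\Psi=-\log\varrho$ satisfies $\Psi''\ge1/\kappa$, and $\Psi''\le2$ on $[1,\infty)$. Let $t_0$ be the mode of $\varrho$. By reflection, we may assume that $t_0\ge0$. Extend $\varrho$ by zero outside $\E$.

\emph{Tails.} Suppose that, for some $a\in\E$,
\begin{equation}\label{eq:tailhyp}
\varrho(t)\le C\varrho(s)\quad\text{and}\quad\int_t^\infty\varrho\le C\sqrt\kappa\,\varrho(t)\qquad\text{for }a\le s\le t .
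\end{equation}
Let $h(t)=2\int_{t-1/2}^tf$, so that $h'(t)=2(f(t)-f(t-\frac12))$ almost everywhere. Then
\[
(f(t)-h(t))^2+h'(t)^2\le18\int_{t-1/2}^t\bigl[(f(t)-f(s))^2+(f(s)-f(t-\tfrac12))^2\bigr]ds .
\]
By the first part of \eqref{eq:tailhyp}, the integral of this against $\varrho$ over $t\ge a+\frac12$ is at most $C\mathsf j(f)$. With \eqref{eq:hardy}, we obtain
\begin{equation}\label{eq:tail}
\int_{a+1/2}^\infty(f-\gamma_a)^2\varrho\le C\kappa\,\mathsf j(f),\qquad\gamma_a=2\int_a^{a+1/2}f .
\end{equation}
Strong convexity of $\Psi$ gives \eqref{eq:tailhyp} for $a=t_0$. It also gives the mirror image of \eqref{eq:tailhyp} to the left of $t_0$.

\emph{Case $t_0\ge2$.} Let $\gamma$ be the Lebesgue mean of $f$ on $I=[t_0-\frac12,t_0+\frac12]$. There $\varrho\ge c\varrho(t_0)$, so $\varrho(t_0)\int_I(f-\gamma)^2\le C\mathsf j(f)$. In particular, the means of $f$ on the two halves of $I$ differ from $\gamma$ by at most $(C\mathsf j(f)/\varrho(t_0))^{1/2}$. Since $B\le C\sqrt\kappa\,\varrho(t_0)$, the bound \eqref{eq:tail} and its mirror image give $\int(f-\gamma)^2\varrho\le C\kappa\,\mathsf j(f)$.

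On $[0,1]$, we have $U'\le U'(t_0)=(\delta-1)/t_0\le\frac12$, and so $\varrho\ge\sigma/2$. Therefore
\[
(\gamma-f(0))^2\le C\int_0^1(\sigma\wedge\varrho)\bigl[(f-\gamma)^2+(f-f(0))^2\bigr]\le C\kappa\,\mathsf j(f).
\]

\emph{Case $t_0<2$.} Take $\gamma=f(0)$. Now $U'(2)\ge0$, so $U'\ge-2$ on $[0,\infty)$. Hence $\varrho\le e^2\sigma$ on $[0,1]$, and $\int_0^1(f-\gamma)^2\varrho\le e^2\,\mathsf j(f)$. Also $\Psi'\ge-4$ on $[\frac12,2]$, so \eqref{eq:tailhyp} holds with $a=\frac12$. Moreover,
\[
(\gamma_{1/2}-\gamma)^2\int_1^\infty\varrho\le C\sqrt\kappa\int_{1/2}^1(f-\gamma)^2\varrho\le C\sqrt\kappa\,\mathsf j(f).
\]
With \eqref{eq:tail}, this gives $\int_0^\infty(f-\gamma)^2\varrho\le C\kappa\,\mathsf j(f)$. In case (b), the same argument applies to the negative half-line.
\end{proof}

\subsection{One Hadamard coordinate}\label{app:site}

Let $\delta\in(1,2)$, let $k$ and $q$ be as in \eqref{eq:q}, and let $\varphi$ be the standard normal density. For $t\ne0$, let $\eta_t$ be the law of $(u,t/u)$ when $u$ has density $k(t,\cdot)/q(t)$. Let $\eta_0=\delta_0(du)\,\varphi(v)\,dv$. For $f\in C^1([0,\infty)\times\R)$, bounded with bounded gradient, write
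\[
\bar f(t)=\eta_t(f),\qquad|Df|^2=\one_{\{u>0\}}|\partial_uf|^2+|\partial_vf|^2 .
\]

\begin{lemma}\label{lem:site}\leavevmode
\begin{itemize}
\item[(i)] $|\log q(t)-\log q(t')|\le C|t-t'|^{\delta-1}$ whenever $|t-t'|\le2$.
\item[(ii)] $\Var_{\eta_t}f\le64\,\eta_t(|Df|^2)$ for every $t\in\R$.
\item[(iii)] Let $0<\epsilon\le\min\{1,1/\mu\}$, and let $g\in C^2(\R)$ satisfy $g(0)=0$ and $0\le g''\le\epsilon^{-2}$. Put $\rho=\mu qe^{-g}$ and
\[
\Lambda(du,dv)=e^{-g(uv)}\bigl(\delta_0(du)+\mu u^{\delta-1}e^{-u^2/2}du\bigr)\varphi(v)\,dv .
\]
Then
\[
\frac1\epsilon\iint_{|s-t|\le\epsilon}\bigl(\rho(s)\wedge\rho(t)\bigr)\bigl(\bar f(s)-\bar f(t)\bigr)^2ds\,dt+\int_{-\epsilon}^\epsilon(\mu\wedge\rho)\bigl(\bar f-\bar f(0)\bigr)^2dt\le C\Lambda(|Df|^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $q$ is even and continuous. For $t>0$, it equals $(2\pi)^{-1/2}t^\alpha K_\alpha(t)$, where $\alpha=(\delta-1)/2$ and $K_\alpha$ is the modified Bessel function. Its derivative formula and its asymptotics at $0$ and $\infty$ \citep[Chapter~10]{NIST} give
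\[
|(\log q)'(t)|=K_{1-\alpha}(t)/K_\alpha(t)\le C(1+t^{\delta-2}).
\]
Integrating proves (i).

(ii) For $t=0$, this is the Gaussian Poincar\'e inequality. For $t\ne0$, parametrise the hyperbola $uv=t$ by $y=u-|v|\in\R$. Put $R=u+|v|=(y^2+4|t|)^{1/2}$. Then $du/dy=u/R$ and $|d(u,v)/dy|\le1$. The density of $y$ is proportional to
\begin{equation}\label{eq:fibre}
u^{\delta-1}R^{-1}e^{-y^2/2}.
\end{equation}
Its logarithmic derivative is $(\delta-1-y/R-yR)/R$. The numerator decreases in $y$, so the density is unimodal, with mode in $[0,1]$. For $|y|\ge2$, the logarithmic derivative has modulus at least $1$. Thus \eqref{eq:hardy} applies on both sides of the mode with $M=4$.

(iii) \emph{Step 1: a common component.} Let $I$ be an interval of length $2$, and fix $t'\in I\setminus\{0\}$. We first show that $\eta_{t'}(y\ge1)\ge c$. Put $R_1=(1+4|t'|)^{1/2}$. Since $u\le R$ and $R\ge(1\wedge|y|)R_1$, the integral of \eqref{eq:fibre} is at most $CR_1^{\delta-2}$; here we use $\delta>1$. For $y\in[1,2]$, we have $u\ge R/2$ and $R\le2R_1$. The integral over $[1,2]$ is therefore at least $cR_1^{\delta-2}$, as required.

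If $y\ge1$, then $u^2=yu+|t'|\ge1+|t'|$. For such $u$ and for $t\in I$, the bound $|t^2-t'^2|\le4(1+|t'|)$ gives $k(t,u)\ge e^{-2}k(t',u)$. Also $q(t)\le Cq(t')$ by (i). Hence there is a probability measure $\chi$ such that the law of $u$ under $\eta_t$ dominates $c\chi$ for all $t\in I\setminus\{0\}$.

\emph{Step 2: a local Poincar\'e inequality.} Let $\Lambda_I$ be the restriction of $\Lambda$ to $\{u>0,\ uv\in I\}$, and let $\mathbb E$ be the expectation for its normalisation. Write $t=uv$. Given $t$, the law of $(u,v)$ is $\eta_t$, so $\mathbb E(f-\bar f(t))^2\le64\,\mathbb E|Df|^2$. Given $u$, the variable $v$ has density proportional to $e^{-v^2/2-g(uv)}$ on an interval. By \eqref{eq:bl}, $\tilde f(u)=\mathbb E(f\mid u)$ satisfies $\mathbb E(f-\tilde f(u))^2\le\mathbb E|Df|^2$.

By Step 1, the joint law of $(t,u)$ dominates $c$ times the product of the law of $t$ with $\chi$. Therefore
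\[
c\Var\bar f(t)\le\mathbb E\bigl(\bar f(t)-\tilde f(u)\bigr)^2\le130\,\mathbb E|Df|^2 .
\]
The image of $\Lambda_I$ under $(u,v)\mapsto uv$ has density $\rho$ on $I$. With $\gamma_I=\mathbb Ef$, we conclude that
\begin{equation}\label{eq:local}
\int_I(\bar f-\gamma_I)^2\rho\le\Lambda_I\bigl((f-\gamma_I)^2\bigr)\le C\Lambda_I(|Df|^2).
\end{equation}

\emph{Step 3: the double integral.} Every pair with $|s-t|\le\epsilon$ lies in some $I=[j,j+2]$ with $j\in\mathbb Z$. The pairs in $I$ contribute at most $8\int_I(\bar f-\gamma_I)^2\rho$. Summing \eqref{eq:local} over $j$ bounds the first term in (iii).

\emph{Step 4: the atom.} Let $\gamma=\gamma_{[-1,1]}$. By \eqref{eq:local}, it remains to show that $\mu\epsilon\,(\gamma-\bar f(0))^2\le C\Lambda(|Df|^2)$. Reflecting $v$ if necessary, assume that $g'(0)\le0$. On the rectangle $(0,1)\times(0,\epsilon)$, we then have $g(uv)\le\frac12$. So $\Lambda\ge c\Lambda_0$, where $\Lambda_0=\mu u^{\delta-1}du\,dv$ on this rectangle has mass $\mu\epsilon/\delta\le1$. Write
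\[
\gamma-\bar f(0)=\bigl[\gamma-f(u,v)\bigr]+\bigl[f(u,v)-f(0,v)\bigr]+\bigl[f(0,v)-\bar f(0)\bigr],
\]
and integrate the squares against $\Lambda_0$. The first bracket is controlled by \eqref{eq:local}. The square of the second is at most $(2-\delta)^{-1}\int_0^1|\partial_uf(u',v)|^2(u')^{\delta-1}du'$. The square of the third is at most $C\int|\partial_vf(0,\cdot)|^2\varphi$, by the Gaussian Poincar\'e inequality and the Sobolev embedding on $[0,1]$. Each bracket thus contributes at most $C\Lambda(|Df|^2)$.
\end{proof}

\end{document}
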